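# Randomized Block Krylov Tensor Train Approximation at and below the TT-SVD Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TT-SVD algorithm approximates a tensor of order $N$ in the tensor train (TT) format within a factor $\sqrt{N-1}$ of the best error. Its randomized versions are cheaper, but their bounds contain a further factor $\eta>1$. For the block Krylov method of Yu, Feng, Chen, Cai and Qi, the stated $\eta$ approaches 1 only as the Krylov depth tends to infinity. We remove this factor without enlarging any rank. If the ranks are at most $r$, Gaussian blocks of $4(r+m)$ columns give the factor $\sqrt{N-1}$ with probability at least $1-2^{1-m}$, for every order and every depth, including depth zero. Sampling the Ritz vectors then improves on TT-SVD itself: one sketch of $2r+2$ columns per mode gives the expected squared error factor $(r+1)\bigl(1-(\tfrac r{r+1})^{N-1}\bigr)<N-1$ for $N\ge3$. We also determine the exact worst-case constants of the classical randomized TT-SVD.

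**Keywords:** tensor train decomposition, randomized algorithm, block Krylov iteration, quasi-optimality

**MSC Classification:** 68W20, 15A18, 15A69

## 1 Introduction

The tensor train (TT) format represents a tensor of order $N$ by $N$ small cores. The standard way to compute it is TT-SVD [1], which truncates $N-1$ unfolding matrices in turn. Its error is at most $\sqrt{N-1}$ times the best error at the prescribed ranks.

The first unfoldings are very large, so their SVDs are often replaced by randomized range finders [2]. Huber, Schneider and Wolf [3] analyzed this method, called TT-rSVD. Later work treats power iterations [4] and structured sketches [5]. These analyses apply a matrix error bound at each step and add the results. Consequently $\sqrt{N-1}$ is multiplied by a factor greater than one, and the failure probability grows with $N$. Yu, Feng, Chen, Cai and Qi [6] proposed TT-rBKI, based on the block Krylov iteration of Musco and Musco [7], to bring the extra factor closer to one.

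A related question is whether the constant of TT-SVD can be lowered in polynomial time at the prescribed ranks [8, Problem 6.1]. Mahankali, Woodruff and Zhang [9] reach the factor $1+\epsilon$, but either with ranks enlarged to $\tilde O(Nr/\epsilon)$ or in time exponential in $N^2r^2/\epsilon$. Colbrook and Stepaniants [10] obtain a strict inequality for each individual input by comparing several TT-SVD completions.

In this paper we prove the following results, where $r$ is the largest prescribed rank.

- With $O(r)$ Gaussian columns and one small exact SVD at the end, the extra factor is exactly **one**, at every Krylov depth. The failure probability does not depend on $N$.
- With a random choice of Ritz vectors, the extra factor in the mean square error is **less than one**, by an explicit amount that is uniform over all inputs. This needs fewer matrix–vector products per step than TT-rBKI uses at depth one.
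- For TT-rSVD with oversampling $p$, truncated to the prescribed ranks, the usual argument bounds the expected squared error factor by the product $(N-1)(1+\frac r{p-1})$. Its true worst-case value is the sum $N-1+\frac r{p-1}$.

The main observation is simple. The extra error caused by a sketch is controlled by the singular values beyond index $2r$. A truncation removes at least that much energy from the residual of the best approximation, and all later steps benefit from the removal. This benefit pays for the sketch.

Section 2 fixes notation and recalls earlier bounds. Section 3 contains the method and its analysis. Section 4 gives examples on which the constants are attained, and Section 5 concludes.

## 2 Preliminary

### 2.1 Notations and basic operations

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $X^\dagger$ for the pseudo-inverse. Projectors are orthogonal, Gaussian matrices have independent standard normal entries, and arithmetic is exact.

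**Definition 1 (TT rank).** The unfolding $\mathcal A_{\langle n\rangle}$ of $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$ is the matrix whose rows are indexed by the first $n$ modes. For positive integers $\mathbf r=(r_1,\dots,r_{N-1})$, we write $\operatorname{rank}_{\rm TT}(\mathcal B)\le\mathbf r$ if $\operatorname{rank}\mathcal B_{\langle n\rangle}\le r_n$ for all $n$.

Throughout, $\mathcal A\ne0$ and
$$
r=\max_n r_n,\qquad \theta=\frac r{r+1},\qquad 
\mathrm{OPT}=\min_{\operatorname{rank}_{\rm TT}(\mathcal B)\le\mathbf r}\|\mathcal A-\mathcal B\|.
$$

**Definition 2 (Tail energy).** For a matrix $X$, put $\tau_j^2(X)=\sum_{i\ge j}\sigma_i^2(X)$. By the Eckart–Young theorem this equals $\min_{\operatorname{rank}Y<j}\|X-Y\|^2$.

We use one fact about Wishart matrices [11, Theorem 3.2.12]. If $G$ is a $k\times s$ Gaussian matrix, $s\ge k$, and $z$ is a fixed unit vector, then
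$$
\bigl(z^\top(GG^\top)^{-1}z\bigr)^{-1}\sim\chi^2_{s-k+1}. \tag{1}
$$
In particular, $\mathbb E\operatorname{tr}(GG^\top)^{-1}=k/(s-k-1)$ for $s\ge k+2$.

### 2.2 TT-SVD

All methods considered here are *sweeps*. A sweep starts from $A_1=\mathcal A_{\langle1\rangle}$. At step $n=1,\dots,N-1$ it chooses a matrix $Q_n$ with $k_n$ orthonormal columns, which is reshaped into the $n$th core. It then reshapes $Q_n^\top A_n$ into a matrix $A_{n+1}$ with $k_nI_{n+1}$ rows. The last core is $A_N$.

The resulting tensor $\hat{\mathcal A}$ has TT ranks at most $(k_1,\dots,k_{N-1})$. Applying the Pythagorean theorem at each step gives
$$
\|\mathcal A-\hat{\mathcal A}\|^2=\sum_{n=1}^{N-1}L_n,\qquad L_n=\|(I-Q_nQ_n^\top)A_n\|^2. \tag{2}
$$
TT-SVD takes for $Q_n$ the leading $r_n$ left singular vectors of $A_n$.

**Theorem 1 (See [1]).** TT-SVD satisfies $\|\mathcal A-\hat{\mathcal A}\|\le\sqrt{N-1}\,\mathrm{OPT}$.

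### 2.3 Randomized TT-SVD

TT-rSVD draws independent Gaussian matrices $\Omega_n$ with $s=r+p$ columns and takes for $Q_n$ an orthonormal basis of the range of $A_n\Omega_n$. Its output ranks can therefore be as large as $s$.

**Theorem 2 (See [3]).** For $p\ge4$ and $u,t\ge1$ with $5t^{-p}+2e^{-u^2/2}<1$, TT-rSVD satisfies
$$
\|\mathcal A-\hat{\mathcal A}\|\le\sqrt{N-1}\,\Bigl(1+t\sqrt{12r/p}+ut\frac{e\sqrt s}{p+1}\Bigr)\mathrm{OPT}
$$
with probability at least $(1-5t^{-p}-2e^{-u^2/2})^{N-1}$.

For TT-rBKI with depth $q$ and output ranks $\mathbf r$, the main theorem of [6] states, with the same probability,
$$
\|\mathcal A-\hat{\mathcal A}\|\le\sqrt{N-1}\,\eta\,\mathrm{OPT},\qquad
\eta=\Bigl(1+\sqrt{\tfrac r{p-1}}+\tfrac{e\sqrt s}p\Bigr)^{\frac1{2q+1}}. \tag{3}
$$

The algorithm printed in [6] needs a correction. It keeps the first $r_n$ columns of an unpivoted QR factor. These span the range of $A_nA_n^\top A_n\Omega_n(:,1{:}r_n)$ for every $q\ge1$. Thus the output does not depend on $q$, which is incompatible with (3) for $N=2$ and $q\to\infty$. We instead extract Ritz vectors from the whole Krylov space, as in [7]. Our proofs do not use (3).

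## 3 Proposed Block Krylov Iteration for TT Approximation

### 3.1 The method and its error bound

We first describe how Ritz vectors are chosen.

**The rule $\operatorname{Select}(B,k,c)$.** Let $1\le k\le r$ and $0\le c\le r+1$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero squared singular values of $B$, with left singular vectors $u_i$.

If $c=0$ or $d\le k$, return $[u_1,\dots,u_{\min(k,d)}]$. Otherwise put
$$
\Delta=1-\frac c{r+1},\qquad
\pi_i=\min\Bigl\{1,\max\Bigl\{0,\frac{\mu/\lambda_i-\Delta}{c}\Bigr\}\Bigr\},
$$
where $\mu>0$ is chosen so that $\sum_i(1-\pi_i)=k$. Return $k$ of the vectors $u_i$, chosen at random so that $u_i$ is omitted with probability $\pi_i$.

Such a $\mu$ exists by continuity. The choice can be made by systematic sampling [12]: tile $[0,k)$ by half-open intervals of lengths $1-\pi_i$, draw $x$ uniformly from $[0,1)$, and keep the intervals containing $x,x+1,\dots,x+k-1$.

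Random selection of singular vectors is also used in unbiased low-rank approximation [13]. The idea of discarding an item with probability decreasing in its weight, and charging the loss to an optimal solution, appears in Pitt's vertex cover algorithm [14].

> **Algorithm 1. Block Krylov TT approximation with Ritz selection**
>
> **Input:** $\mathcal A$, ranks $\mathbf r$, block size $s$, depth $q\ge0$, weights $c_1,\dots,c_{N-2}\in[0,r+1]$.
>
> 1. For $n=1,\dots,N-2$:
>    - Draw a fresh Gaussian matrix $\Omega_n$ with $s$ columns.
>    - Compute an orthonormal basis $Z$ of the range of $[A_n\Omega_n,\ (A_nA_n^\top)A_n\Omega_n,\ \dots,\ (A_nA_n^\top)^qA_n\Omega_n]$.
>    - Set $Q_n=Z\cdot\operatorname{Select}(Z^\top A_n,r_n,c_n)$ and form $A_{n+1}$.
> 2. Set $Q_{N-1}=\operatorname{Select}(A_{N-1},r_{N-1},0)$ and form $A_N$.
>
> **Output:** the cores of $\hat{\mathcal A}$, with $\operatorname{rank}_{\rm TT}(\hat{\mathcal A})\le\mathbf r$.

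Step 2 is an exact SVD of a small matrix, of size at most $rI_{N-1}\times I_N$.

**Theorem 3 (Error bound of Algorithm 1).** Let $N\ge3$, $q\ge0$ and $s\ge3r+1$. Put $\varepsilon=r/(s-2r-1)\le1$.

**(a)** If all $c_n=0$, then $\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le(N-1)\,\mathrm{OPT}^2$. If moreover $s\ge4(r+m)$ for an integer $m\ge2$, then
$$
\|\mathcal A-\hat{\mathcal A}\|\le\sqrt{N-1}\;\mathrm{OPT}
$$
with probability at least $1-2^{1-m}$.

**(b)** If $c_n=r+1-(r+\varepsilon)\theta^{N-2-n}$, then
$$
\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le\kappa_\varepsilon\,\mathrm{OPT}^2,\qquad
\kappa_\varepsilon=1+(r+\varepsilon)(1-\theta^{N-2}).
$$

**(c)** If $q=0$, it suffices to assume $s\ge2r+2$, and (b) holds with $\varepsilon$ replaced by $0$ in both the weights and the bound. The constant is then $\kappa_0=(r+1)(1-\theta^{N-1})$.

Part (a) replaces $\eta$ in (3) by 1. For (b) and (c), Bernoulli's inequality gives
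$$
\kappa_\varepsilon\le1+(N-2)\frac{r+\varepsilon}{r+1}<N-1\qquad(\varepsilon<1).
$$
For example, when $r=5$ the squared constant drops from $4$ to $\kappa_0\approx3.11$ at $N=5$, and from $29$ to $\kappa_0\approx5.97$ at $N=30$.

The squared error equals $\|\mathcal A\|^2-\|A_N\|^2$, so independent runs are easy to compare. By Markov's inequality, the best of $T$ runs has squared error above $(1+\gamma)\kappa_\varepsilon\mathrm{OPT}^2$ with probability at most $(1+\gamma)^{-T}$.

### 3.2 Proof of the error bound

Fix a best approximation $\mathcal B$. Let $\Pi_n$ be the projector onto the row space of $\mathcal B_{\langle n\rangle}$. It is deterministic and has rank at most $r_n$. For any sweep, define
$$
E_n=A_n(I-\Pi_n),\qquad \Phi_n=\|E_n\|^2,\qquad \delta_n=\|(I-Q_nQ_n^\top)E_n\|^2 .
$$
Thus $\|Q_n^\top E_n\|^2=\Phi_n-\delta_n$.

**Lemma 1.** Every sweep satisfies $\Phi_1\le\mathrm{OPT}^2$ and $\Phi_{n+1}\le\Phi_n-\delta_n$ for $n\le N-2$. Consequently,
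$$
\sum_{n=1}^{N-1}\delta_n\le\mathrm{OPT}^2,\qquad
\sum_{n=1}^{N-1}\Phi_n\le(N-1)\mathrm{OPT}^2-\sum_{n=1}^{N-2}(N-1-n)\delta_n. \tag{4}
$$
If $Q_n$ has at most $r$ columns, then
$$
\tau_{2r+1}^2(A_n)\le\delta_n. \tag{5}
$$

*Proof.* The first claim follows from $E_1=(\mathcal A-\mathcal B)_{\langle1\rangle}(I-\Pi_1)$.

The rows of $Q_n^\top A_n\Pi_n$ are linear combinations of rows of $\mathcal B_{\langle n\rangle}$. Reshaping this matrix to the shape of $A_{n+1}$ gives a matrix $X$ whose rows are linear combinations of rows of $\mathcal B_{\langle n+1\rangle}$. Hence $X(I-\Pi_{n+1})=0$, and
$$
\Phi_{n+1}\le\|A_{n+1}-X\|^2=\|Q_n^\top E_n\|^2=\Phi_n-\delta_n .
$$
Therefore $\delta_n\le\Phi_n\le\mathrm{OPT}^2-\sum_{j<n}\delta_j$, which gives (4).

Finally, $A_n-(I-Q_nQ_n^\top)E_n=A_n\Pi_n+Q_nQ_n^\top E_n$ has rank at most $2r$. This proves (5). ∎

The next lemma says that the expected residual of a Gaussian sketch cannot concentrate on a few directions. Approximate formulas for this expected residual are given in [15]. We need an inequality valid for every matrix.

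**Lemma 2.** Fix a matrix $A$ and a projector $\Pi$ of rank at most $r$. Let $\Omega$ be Gaussian with $s\ge r+2$ columns, and let $P$ project onto the range of $A\Omega$. Then
$$
\mathbb E\|(I-P)A\Pi\|^2\le\frac r{s-r-1}\,\mathbb E\|(I-P)A(I-\Pi)\|^2. \tag{6}
$$
If $s\ge2r+2$, then also
$$
\mathbb E\|(I-P)A\Pi\|^2\le\frac r{s-2r-1}\,\tau_{2r+1}^2(A). \tag{7}
$$

*Proof.* Put $R=A^\top(I-P)A$. We first show that
$$
(s-1)\,\|\mathbb ER\|_2\le\mathbb E\operatorname{tr}R. \tag{8}
$$
If $\operatorname{rank}A\le s$, then $R=0$ almost surely. Otherwise, by the compact SVD and Gaussian invariance, we may assume $A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with all $\sigma_i>0$ and $d>s$. Changing the signs of rows of $\Omega$ shows that $\mathbb ER$ is diagonal. Note that $R_{ii}=\sigma_i^2(1-P_{ii})$.

Fix $i\ne j$ and let $S=e_je_i^\top-e_ie_j^\top$. Let $P(t)$ project onto the range of $Ae^{tS}\Omega$. Since $e^{tS}$ is orthogonal, $\mathbb EP(t)$ is constant. We have $Ae^{tS}\Omega=e^{tM}A\Omega$, where
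$$
M=ASA^{-1}=\frac{\sigma_j}{\sigma_i}e_je_i^\top-\frac{\sigma_i}{\sigma_j}e_ie_j^\top .
$$
Differentiating $Y(Y^\top Y)^{-1}Y^\top$ along $Y'=MY$ gives
$$
P'=(I-P)MP+PM^\top(I-P).
$$
This derivative is bounded uniformly in $t$ and $\Omega$, so $\mathbb EP'(0)=0$. Taking the $(i,j)$ entry and multiplying by $\sigma_i\sigma_j$ yields
$$
\sigma_i^2\,\mathbb E\bigl[(1-P_{ii})P_{jj}-P_{ij}^2\bigr]
=\sigma_j^2\,\mathbb E\bigl[(1-P_{jj})P_{ii}-P_{ij}^2\bigr]\le\mathbb ER_{jj}.
$$
Sum over $j\ne i$, using $\sum_{j\ne i}P_{jj}=s-P_{ii}$ and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. We obtain
$$
\mathbb E\bigl[(s-2P_{ii})R_{ii}\bigr]\le\mathbb E\operatorname{tr}R-\mathbb ER_{ii}.
$$
Since $P_{ii}\le1$, this proves (8).

It follows that
$$
\mathbb E\|(I-P)A\Pi\|^2=\operatorname{tr}(\Pi\,\mathbb ER)\le\frac r{s-1}\,\mathbb E\|(I-P)A\|^2. \tag{9}
$$
Splitting the last squared norm along $\Pi$ and $I-\Pi$ and rearranging gives (6).

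Now apply (6) with $2r$ in place of $r$, using the projector onto the leading $2r$ right singular vectors. This recovers the bound $\mathbb E\|(I-P)A\|^2\le\frac{s-1}{s-2r-1}\tau_{2r+1}^2(A)$ of [2]. Substituting it into (9) gives (7). ∎

We also need a tail version of (7). Its proof follows the structural argument of [2], with the spectrum split beyond the target rank as in [16].

**Lemma 3.** Let $A$ and $P$ be as in Lemma 2, with $s\ge4(r+m)$ for a positive integer $m$. Let $\Pi^*$ project onto the leading $k\le r$ right singular vectors of $A$. For every $j>0$,
$$
\Pr\bigl\{\|(I-P)A\Pi^*\|^2>j\,\tau_{2r+1}^2(A)\bigr\}\le(2j)^{-m}.
$$

*Proof.* If $\operatorname{rank}A\le2r$, then $PA=A$ almost surely. Otherwise split the SVD after $2r$ terms as $A=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$. The matrices $G_i=V_i^\top\Omega$ are independent and Gaussian.

Let $J$ consist of the first $r$ columns of the $2r\times2r$ identity. The matrix
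$$
A\Omega G_1^\dagger J=AV_1J+U_2\Sigma_2G_2G_1^\dagger J
$$
is annihilated by $I-P$. Therefore
$$
\|(I-P)A\Pi^*\|^2\le\|(I-P)AV_1J\|^2\le\|\Sigma_2G_2G_1^\dagger J\|^2=:\xi\,\tau_{2r+1}^2(A).
$$
Here $\xi$ is a fixed convex combination of the variables $\|g^\top G_1^\dagger J\|^2$, where $g^\top$ runs over the rows of $G_2$.

Put $\nu=s-2r+1$. The vector $g^\top G_1^\dagger\in\mathbb R^{2r}$ is rotationally invariant. By (1), its squared norm is distributed as $\chi^2_{2r}/\chi^2_\nu$ with independent numerator and denominator. Hence it has the law of a standard Gaussian vector divided by an independent $\sqrt{\chi^2_\nu}$, and $\|g^\top G_1^\dagger J\|^2\sim\chi^2_r/\chi^2_\nu$.

By Jensen's inequality,
$$
\mathbb E\xi^m\le\mathbb E(\chi_r^2/\chi_\nu^2)^m=\prod_{i=0}^{m-1}\frac{r+2i}{\nu-2m+2i}\le2^{-m},
$$
where the last step uses $\nu\ge2r+4m$. Markov's inequality finishes the proof. ∎

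The last lemma concerns the selection rule. The rule does not know the projector $\Pi$ that appears in it.

**Lemma 4.** Let $W=\operatorname{Select}(B,k,c)$. For every fixed projector $\Pi$ of rank at most $k$,
$$
\mathbb E\bigl[\|(I-WW^\top)B\|^2+c\,\|W^\top B(I-\Pi)\|^2\bigr]\le(1+\theta c)\,\|B(I-\Pi)\|^2 .
$$

*Proof.* Note that $1+\theta c=c+\Delta$ and $\Delta\ge0$. This settles the case $d\le k$, in which the first term vanishes. The case $c=0$ is the Eckart–Young theorem.

Otherwise, let $v_i$ be the right singular vectors of $B$ and put $x_i=\|\Pi v_i\|^2$. Then $0\le x_i\le1$ and $\sum_ix_i\le k$. The expectation equals
$$
\sum_i\pi_i\lambda_i+c\sum_i(1-\pi_i)\lambda_i(1-x_i).
$$
With $w_i=(\Delta+c\pi_i)\lambda_i$, the claim becomes $\sum_i\pi_i\lambda_i\le\sum_iw_i(1-x_i)$. The numbers
$$
w_i=\min\{(\Delta+c)\lambda_i,\ \max\{\Delta\lambda_i,\mu\}\}
$$
are positive and nonincreasing in $i$. It is therefore enough to prove
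$$
\sum_i\pi_i\lambda_i\le\sum_{i>k}w_i. \tag{10}
$$

The $\pi_i$ are nondecreasing. Suppose that the first $a$ of them equal $0$, the next $b$ lie in $(0,1)$, and the rest equal $1$. Since $\sum_i(1-\pi_i)=k$, we have $a\le k\le a+b$. Every index with $\pi_i=1$ thus exceeds $k$, and it satisfies $w_i=(1+\theta c)\lambda_i\ge\pi_i\lambda_i$.

It remains to treat the middle indices when $b>0$. Their probabilities sum to the positive integer $t=a+b-k$. Each has $w_i=\mu$, and exactly $t$ of them exceed $k$. So they contribute $t\mu$ to the right side of (10).

Moreover, $b\le t+r\le t(r+1)$. By concavity of $x\mapsto x/(\Delta+cx)$, their contribution to the left side is
$$
\mu\sum_{i=a+1}^{a+b}\frac{\pi_i}{\Delta+c\pi_i}\le\frac{t\mu}{\Delta+ct/b}\le\frac{t\mu}{\Delta+c/(r+1)}=t\mu .
$$
This proves (10). ∎

*Proof of Theorem 3.* Fix $n\le N-2$ and let $\mathbb E_n$ denote expectation conditional on the earlier steps. Let $P$ project onto the range of $A_n\Omega_n$, and put $\tilde P=ZZ^\top$. The Krylov space contains its first block, so $\tilde P\succeq P$. Writing $Q_n=ZW$, we have
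$$
L_n=\|(I-\tilde P)A_n\|^2+\|(I-WW^\top)Z^\top A_n\|^2 .
$$

Let $\Pi$ be a projector of rank at most $r_n$ determined by the earlier steps, and put $F=A_n(I-\Pi)$. Split the first term along $\Pi$ and $I-\Pi$, and apply Lemma 4 to $B=Z^\top A_n$. Taking expectation over the selection only, we get
$$
\mathbb E_{\rm sel}\bigl[L_n+c_n\|Q_n^\top F\|^2\bigr]
\le(1+\theta c_n)\|F\|^2+\|(I-P)A_n\Pi\|^2-\theta c_n\|(I-\tilde P)F\|^2. \tag{11}
$$
The last step of the algorithm is an exact truncation, so
$$
L_{N-1}\le\Phi_{N-1}. \tag{12}
$$

*Part (a).* Here the selection is deterministic. In (11), take for $\Pi$ the projector $\Pi^*$ onto the leading $r_n$ right singular vectors of $A_n$. Then $\|F\|^2\le\Phi_n$, so
$$
L_n\le\Phi_n+X_n,\qquad X_n=\|(I-P)A_n\Pi^*\|^2 .
$$
Combining this with (2), (4), (5) and (12) gives, for every outcome,
$$
\|\mathcal A-\hat{\mathcal A}\|^2\le(N-1)\mathrm{OPT}^2+\sum_{n=1}^{N-2}\bigl[X_n-(N-1-n)\,\tau_{2r+1}^2(A_n)\bigr].
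$$
By (7) and $\varepsilon\le1$, each bracket has nonpositive conditional expectation. This proves the first assertion.

If $s\ge4(r+m)$, Lemma 3 shows that the $n$th bracket is positive with probability at most $(2(N-1-n))^{-m}$. For $m\ge2$ these probabilities sum to less than $2^{-m}\sum_{j\ge1}j^{-2}<2^{1-m}$. This proves the second assertion.

*Part (b).* Define $c_0$ by the same formula as the other weights. Then
$$
1-\varepsilon\le c_n\le r+1,\qquad c_{n-1}=1+\theta c_n,\qquad c_{N-2}+\varepsilon=1,\qquad c_0+\varepsilon=\kappa_\varepsilon .
$$
Take $\Pi=\Pi_n$ in (11) and drop its last term. By (7) and then (5),
$$
\mathbb E_n[L_n+c_n(\Phi_n-\delta_n)]\le c_{n-1}\Phi_n+\varepsilon\,\tau_{2r+1}^2(A_n)\le c_{n-1}\Phi_n+\varepsilon\,\mathbb E_n\delta_n .
$$
Add $\varepsilon\,\mathbb E_n(\Phi_n-\delta_n)$ to both sides and use Lemma 1. This gives
$$
\mathbb E_n[L_n+(c_n+\varepsilon)\Phi_{n+1}]\le(c_{n-1}+\varepsilon)\Phi_n. \tag{13}
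$$
Taking expectations and summing over $n$, we find
$$
\mathbb E\Bigl[\sum_{n=1}^{N-2}L_n+\Phi_{N-1}\Bigr]\le\kappa_\varepsilon\Phi_1\le\kappa_\varepsilon\mathrm{OPT}^2 .
$$
Now apply (2) and (12).

*Part (c).* Here $\tilde P=P$ and $c_n\ge1$. Since $s\ge2r+2$, we have $r/(s-r-1)\le\theta\le\theta c_n$. By (6), the last two terms of (11), with $\Pi=\Pi_n$, together have nonpositive expectation. Thus (13) holds with $\varepsilon=0$, and the same summation applies. ∎

### 3.3 The method without iteration, and computational cost

The same lemmas give the exact behavior of TT-rSVD for every oversampling $p\ge2$. In *truncated TT-rSVD*, all $N-1$ steps are sketched, and $Q_n$ consists of the leading $r_n$ left singular vectors of $PA_n$, where $P$ projects onto the range of $A_n\Omega_n$. As in the selection rule, only vectors with nonzero singular values are kept.

**Theorem 4.** Let $N\ge2$ and $s=r+p$ with $p\ge2$.

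**(a)** Truncated TT-rSVD satisfies
$$
\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le\Bigl(N-1+\frac r{p-1}\Bigr)\mathrm{OPT}^2 .
$$

**(b)** The untruncated TT-rSVD of [3] satisfies
$$
\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le\Bigl(1+\frac r{p-1}\Bigr)\mathrm{OPT}^2 .
$$

If $r_1=\dots=r_{N-1}=r\ge2$ and the mode sizes are unrestricted, neither constant can be lowered.

*Proof.* Put $\rho=r/(p-1)$. In (a), the range of $Q_n$ lies in that of $P$, so $\|(I-P)E_n\|^2\le\delta_n$. Inequality (11), with $c_n=0$ and $\Pi=\Pi_n$, now applies at every step. Together with (6) it gives
$$
\mathbb EL_n\le\mathbb E\Phi_n+\rho\,\mathbb E\delta_n. \tag{14}
$$
In (b), $L_n=\|(I-P)A_n\Pi_n\|^2+\delta_n$, so (6) gives $\mathbb EL_n\le(1+\rho)\mathbb E\delta_n$. In both cases, sum over $n$ and use (4). Sharpness is proved in Section 4.1. ∎

Inequalities (4), (12) and (14) also show how little oversampling the large unfoldings need. Algorithm 1 with $q=0$ and $c_n=0$ has expected squared error at most $(N-1)\mathrm{OPT}^2$ as soon as step $n$ uses $r+p_n$ columns with
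$$
p_n\ge1+\frac r{N-1-n}.
$$
In particular, $2r+1$ columns always suffice. If $N\ge r+2$, the first step needs only $r+2$.

Table 1 counts products of $A_n$ or $A_n^\top$ with a vector in one sketched step. At depth $q$, Algorithm 1 uses at most $(3q+2)s$ of them. If all modes have size $D$, its final SVD costs $O(rD^3)$ operations, which is within the cost $O(sD^N)$ of the first dense sketch.

**Table 1.** Methods with output ranks at most $\mathbf r$. The last three bounds are in expectation.

| Method | Products per step | Squared error factor |
|---|---|---|
| TT-SVD [1] | full SVD | $N-1$ |
| TT-rBKI as stated in [6], $q\ge1$, $p\ge4$ | $3q(r+p)+r\ge4r+12$ | $(N-1)\eta^2$ |
| Truncated TT-rSVD (Theorem 4) | $2(r+p)$ | $N-1+\frac r{p-1}$ |
| Algorithm 1, $q=0$, leading vectors | $4r+2$ | $N-1$ |
| Algorithm 1, $q=0$, sampled vectors | $4r+4$ | $(r+1)(1-\theta^{N-1})$ |

## 4 Worst-Case Examples

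We test the bounds on two families of tensors for which the errors can be computed by hand. All prescribed ranks equal $r$.

### 4.1 Sharpness for the leading Ritz vectors

Let $r\ge2$. In each mode take orthonormal vectors $e_1,\dots,e_{r-1}$, $f_1,\dots,f_{N-1}$, $g$, $h_1,\dots,h_d$.

Call $S\subseteq\{1,\dots,N-1\}$ *admissible* if it contains no two consecutive integers. For such $S$, let $\mathcal F_S$ be the elementary tensor with $f_n$ in modes $n$ and $n+1$ for each $n\in S$, and $e_1$ in all other modes.

Fix $0<\beta<1<M$. Put $\beta_n=\beta$ for $n\le N-2$ and $\beta_{N-1}=M$, and define
$$
\mathcal A=M^2\sum_{a=1}^{r-1}e_a^{\otimes N}+\sum_{n=1}^{N-1}\beta_n\mathcal F_{\{n\}}+\mathcal G,\qquad
\mathcal G=\frac1{\sqrt d}\sum_{l=1}^d g^{\otimes(N-2)}\otimes h_l\otimes h_l .
$$

*The best error.* Consider
$$
\mathcal C=M^2\sum_{S\text{ admissible}}\Bigl(\prod_{n\in S}\frac{\beta_n}{M^2}\Bigr)\mathcal F_S+M^2\sum_{a=2}^{r-1}e_a^{\otimes N}.
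$$
In the $n$th unfolding of the first sum, the terms with $n\in S$ add up to a rank-one matrix, and so do those with $n\notin S$. Indeed, in either case the parts of $S$ on the two sides of $n$ can be chosen independently. Hence $\mathcal C$ has TT ranks at most $r$.

The difference $\mathcal A-\mathcal C$ consists of $\mathcal G$ and the terms with $|S|\ge2$. These are mutually orthogonal, and the latter have coefficients of size at most $1/M$. Therefore $\mathrm{OPT}^2\le1+2^N/M^2$.

*The first $N-2$ steps.* Suppose that the steps before $n\le N-2$ have removed exactly the terms $\beta\mathcal F_{\{j\}}$ with $j<n$. Then $A_n$ has rank $r+1$. It has $r-1$ singular values at least $M^2$, the value $1$ belonging to $\mathcal G$, and the value $\beta$ belonging to $\mathcal F_{\{n\}}$. The sketch captures the whole range almost surely, so truncation removes exactly $\beta\mathcal F_{\{n\}}$. By induction, $L_n=\beta^2$ for all $n\le N-2$.

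*The last step.* The nonzero singular values of $A_{N-1}$ are those of the $r\times r$ matrix $\Sigma=\operatorname{diag}(M^2,\dots,M^2,M)$, together with $d$ copies of $d^{-1/2}$. In singular coordinates, the sketch has row blocks $\Sigma G_1$ and $d^{-1/2}G_2$, with $G_1$ and $G_2$ independent and Gaussian. Hence
$$
L_{N-1}\ge\|(I-P)A_{N-1}\|^2\ge\operatorname{tr}\bigl(\Sigma(I-P_{11})\Sigma\bigr)+1-\frac sd,
$$
where
$$
P_{11}=\Sigma G_1\bigl(G_1^\top\Sigma^2G_1+G_2^\top G_2/d\bigr)^{-1}G_1^\top\Sigma .
$$
As $d\to\infty$, we have $G_2^\top G_2/d\to I$ almost surely, and so $I-P_{11}\to(I+\Sigma G_1G_1^\top\Sigma)^{-1}$. By bounded convergence, the expected trace tends to $\mathbb E\operatorname{tr}(\Sigma^{-2}+G_1G_1^\top)^{-1}$. By monotone convergence and (1), this tends to $r/(p-1)$ as $M\to\infty$.

Letting $\beta\to1$ shows that the constant $N-1+r/(p-1)$ in Theorem 4(a) is sharp. The case $N=2$, with modes of size one prepended, proves sharpness in Theorem 4(b).

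If the last step is exact, the squared error is $(N-2)\beta^2+1$. Thus the constant in Theorem 3(a) is sharp at every depth, and so is that of TT-SVD. Keeping the leading vectors cannot give the smaller constants of Theorem 3(b) and (c).

### 4.2 Optimality of the sampled rule for third-order tensors

For $N=3$, Theorem 3(c) gives $\kappa_0=1+\theta$. We show that this is optimal among all sweeps with ranks at most $r$ in which the law of $H=Q_1Q_1^\top$ depends only on $A_1A_1^\top$. This class includes Gaussian block Krylov methods of any depth and block size that choose $Q_1$ from the Ritz pairs.

Let $I_1=r+1$, and take orthonormal vectors $e_1,\dots,e_{r+1},h_1,\dots,h_d$ in the other two modes. For $1\le j\le r+1$, put
$$
\mathcal A^{(j)}=\sum_{i\ne j}e_i\otimes e_i\otimes e_i+\frac1{\sqrt d}\sum_{l=1}^d e_j\otimes h_l\otimes h_l .
$$
Each of these tensors has squared norm $r+1$ and $\mathrm{OPT}\le1$. Also $A_1A_1^\top=I$, so the law of $H$ is the same for all $j$. Since $\operatorname{tr}H\le r$, some $j$ satisfies $\mathbb E\sum_{i\ne j}H_{ii}\le\theta r$.

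The nonzero columns of $A_2$ are orthogonal. Their squared norms are $H_{ii}$ for $i\ne j$, and $H_{jj}/d$ repeated $d$ times. The second truncation therefore retains energy at most $\sum_{i\ne j}H_{ii}+r/d$. For the chosen $j$, the expected squared error is at least
$$
r+1-\theta r-\frac rd=1+\theta-\frac rd .
$$
Letting $d\to\infty$ proves the claim.

## 5 Conclusion

At the prescribed ranks, a Gaussian block Krylov sweep attains the worst-case constant of TT-SVD at every depth, with a failure probability independent of the tensor order. Sampling its Ritz vectors gives a strictly smaller constant in expectation. For truncated TT-rSVD, the worst-case cost of sketching is exactly one additive term $r/(p-1)$.

These are worst-case statements, and additional Krylov steps can still reduce the error on particular data. We have shown that $\kappa_0$ is optimal only for $N=3$, within the class of Section 4.2, and we do not claim its optimality at higher orders.
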